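\documentclass[a4paper,11pt,abstract=on,parskip=half]{scrartcl}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\mathrm{T}}
\newcommand{\NS}{N_{\mathrm S}}
\newcommand{\NG}{N_{\mathrm G}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Generalized Iterative Scaling versus Sinkhorn's Algorithm: The Factor Four under Bounded Initial Marginal Ratios}
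\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two marginal constraints of regularized optimal transport (OT) can be treated alternately, by the Sinkhorn algorithm, or simultaneously, by generalized iterative scaling (GIS).
Von Lindheim and Steidl observed numerically that GIS needs about four times as many iterations, whatever the regularization, the dimension and the accuracy.
We prove a global form of this law.
Let both algorithms start from a nonnegative matrix whose marginals have logarithmic ratios at most $R$ to the prescribed ones.
Then, for all $k\ge0$ and $m\ge1$, the $\ell^1$ marginal error after $4(k+m)$ GIS steps exceeds the error after $k$ Sinkhorn sweeps by at most $C/m$, and the error after $k+m$ sweeps exceeds the error after $4k$ steps by at most $C/m$.
Moreover, the dual variables after $4k$ steps and $k$ sweeps stay at bounded mean distance for all $k$.
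The constants depend only on $R$, and the problem need not be feasible.
The order $1/m$ is optimal in both directions, and the dependence on $R$ cannot be removed.
For fixed marginals and a nonnegative cost with zero diagonal, the GIS iteration count equals four times the Sinkhorn count up to a term bounded in the regularization parameter, for all but finitely many accuracies.
Finally, we show with a weaker remainder that the iteration count of GIS with an exponent $\theta\in(0,1)$ is inversely proportional to $\theta$.
\end{abstract}

\section{Introduction}

Entropic regularization turns discrete optimal transport (OT) into the information projection
\begin{equation}\label{eq:schroedinger}
\min_{\pi\in\Pi(\mu,\nu)}\KL(\pi,K),\qquad K_{ij}=\exp(-c_{ij}/\eps),
\end{equation}
onto the matrices with row sums $\mu$ and column sums $\nu$.
The Sinkhorn algorithm \cite{Si67,Cu13} corrects rows and columns in turn.
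Generalized iterative scaling (GIS) \cite{DR72}, also known as SMART \cite{By93}, stacks all constraints into one system and corrects them at once.
The former is the rescaled block-iterative version of the latter, and such versions were designed to be faster \cite{By98}.
Problem \eqref{eq:schroedinger} is thus the basic test case for the question of how much is gained by splitting constraints into blocks.

Von Lindheim and Steidl \cite[Sec.~3.4]{LS23} raised this question and reported a rigid answer.
In all their experiments, GIS took about four times as many iterations as the Sinkhorn algorithm to fit the marginals, regardless of $\eps$, the number of points and the accuracy.
Raising the exponent of GIS from $1/2$ to $0.99$ roughly halved its count.
Their explanation compares two lower bounds on the progress per iteration, which does not relate the actual counts.

The number four is visible close to a positive solution.
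There, linearization gives the contraction factors $\sigma^2$ per Sinkhorn sweep and $(1+\sigma)/2$ per GIS step, where $\sigma$ is the second singular value of the normalized solution, and the quotient of their logarithms tends to four as $\sigma\to1$.
See \cite{Kn08,KRU14} for matrix scaling, and \cite{RZ17,QJ22} for the linear analogs for orthogonal projections and Gibbs samplers.
For small $\eps$, however, many iterations are spent far from the solution.
Global bounds exist for each algorithm separately, e.g.\ \cite{AWR17,Le21} and \cite[App.~A]{DSW26}, but they do not compare the two on a given problem.
The limit $\eps\to0$ of the Sinkhorn iterates has been described for smooth data \cite{Be20,DKPS23} and for a fixed discrete problem \cite{Wa26}.
We are not aware of an earlier comparison of the marginal errors of the two algorithms that is uniform in the kernel and the dimension.

We give such a comparison.
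Let $\NS(\delta)$ and $\NG(\delta)$ be the numbers of Sinkhorn sweeps and GIS steps needed to reach the $\ell^1$ marginal error $\delta$ from $K$, and let
\begin{equation}\label{eq:R}
R\coloneqq\Big\Vert\log\frac{\mu}{K\one}\Big\Vert_\infty+\Big\Vert\log\frac{\nu}{K^\tr\one}\Big\Vert_\infty .
\end{equation}
Theorem~\ref{thm:main} shows for all $\delta>0$ and $\tau\in(0,1]$ that
\begin{equation}\label{eq:counts}
\NG(\delta+\tau)\le4\NS(\delta)+\frac C\tau,\qquad
4\NS(\delta+\tau)\le\NG(\delta)+\frac C\tau,
\end{equation}
where $C$ depends only on an upper bound for $R$.
So the factor four holds, up to an arbitrarily small relative change of the accuracy, whenever the iteration count is large compared with $C/\delta$.
We show that it can fail in either direction for counts of order $1/\delta$, and that it can fail if $R$ is unbounded.
The theorem also says that the two algorithms follow the same trajectory: the logarithmic scalings that turn the $k$-th Sinkhorn iterate into the $4k$-th GIS iterate have exponential moments bounded in terms of $R$.
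For the quadratic cost on a uniform grid and densities bounded above and below, $R$ is bounded independently of $\eps$ and the grid size once $K$ is normalized.
The constant $C$ from our proof is very large, and we have not tried to optimize it.

Nonexpansiveness alone gives a distance of order $\sqrt k$ between the dual variables, by the classical estimate of \cite{Ch68,MO70}.
To obtain a bound that does not grow, we connect the two algorithms by a path of algorithms of equal speed and differentiate along it.
The derivative solves a linear recursion with a Markov operator.
To first order, the forcing terms are centered in rows or columns, and they are absorbed by an exponential Lyapunov function.
We work with pairs of matrices, as in Csisz\'ar's interpretation of GIS \cite{Cs89}.
Differentiating in the parameter of an approximation is in the spirit of Evans' adjoint method \cite{Ev10}, and the cancellation of centered terms is in the spirit of \cite{KV86}.

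Section~\ref{sec:prelim} introduces the notation and the two algorithms.
In Section~\ref{sec:comparison}, we prove the main theorem and its sharpness.
Section~\ref{sec:exponents} treats exponents such as $0.99$, with a weaker remainder.
We specialize to Gibbs kernels in Section~\ref{sec:applications} and list open questions in Section~\ref{sec:conclusion}.

\section{Preliminaries and Notation}\label{sec:prelim}

\subsection{Notation}

Let $\mu\in\R^M_{>0}$ and $\nu\in\R^{M'}_{>0}$ be probability vectors, and let $K\in\R_{\ge0}^{M\times M'}$ have no zero row or column.
Matrices are regarded as functions on $\Omega\coloneqq\{(i,j):K_{ij}>0\}$, and a sum without indices runs over $\Omega$.
Products, quotients, powers and inequalities of such functions are meant element-wise.
A \emph{row function} depends only on $i$, and a \emph{column function} only on $j$.
We write $x_\pm\coloneqq\max\{\pm x,0\}$, and $\KL(x,y)$ for the sum of the entries of $x\log(x/y)-x+y$.

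Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on an upper bound for $R$ in \eqref{eq:R}.
They may change from line to line, and $O(\cdot)$ is meant element-wise.

We use three elementary facts on random variables.
If $\E\xi=0$ and $|\xi|\le L$, then
\begin{equation}\label{eq:mgf}
0\le\log\E e^\xi\le e^L\,\E\xi^2 .
\end{equation}
For any $\zeta$, Jensen's inequality gives
\begin{equation}\label{eq:gap}
e^{\E\zeta}\le(\E e^{\zeta/2})^2=\E e^\zeta-\Var(e^{\zeta/2}).
\end{equation}
Finally, if $F$ is $L$-Lipschitz, then writing variances with independent copies shows
\begin{equation}\label{eq:lip}
\Var F(\xi,\xi')\le L^2(\Var\xi+\Var\xi').
\end{equation}

\subsection{The Two Algorithms}

The information projections onto the two marginal constraints are
\[
P_1(\pi)\coloneqq\diag\Big(\frac{\mu}{\pi\one}\Big)\pi,\qquad
P_2(\pi)\coloneqq\pi\diag\Big(\frac{\nu}{\pi^\tr\one}\Big).
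\]
Starting from $\pi^{(0)}=\tilde\pi^{(0)}=K$, the Sinkhorn algorithm and GIS are given by\begin{equation}\label{eq:algs}
\pi^{(k+1)}\coloneqq P_2(P_1(\pi^{(k)})),\qquad
\tilde\pi^{(l+1)}\coloneqq\sqrt{P_1(\tilde\pi^{(l)})\,P_2(\tilde\pi^{(l)})}.
\end{equation}
Here $k$ counts full sweeps, so a sweep and a GIS step have the same cost.
The marginal error is
\[
\err(\pi)\coloneqq\Vert\pi\one-\mu\Vert_1+\Vert\pi^\tr\one-\nu\Vert_1=\Vert P_1(\pi)-\pi\Vert_1+\Vert P_2(\pi)-\pi\Vert_1,
\]
where $\Vert\cdot\Vert_1$ sums the absolute entries.
With $\inf\emptyset=\infty$, we set
\[
\NS(\delta)\coloneqq\inf\{k\ge1:\err(\pi^{(k)})\le\delta\},\qquad
\NG(\delta)\coloneqq\inf\{l\ge1:\err(\tilde\pi^{(l)})\le\delta\}.
\]
Multiplying $K$ by a positive number changes neither count.
We do not assume that any $\pi\in\Pi(\mu,\nu)$ is supported in $\Omega$.

\section{Comparison of Alternating and Simultaneous Scaling}\label{sec:comparison}

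\subsection{Intermediate Algorithms}

Algorithm~\ref{alg:family} contains GIS for $\beta=0$, $s_n=1/2$ and the Sinkhorn algorithm for $\beta=s_n=1$.

\begin{algorithm}[htb]
\begin{algorithmic}
\State \textbf{Input:} $K$, $\mu$, $\nu$, $\beta\in[0,1]$, $s_0,s_1,\ldots\in[0,1]$
\State $\rho^{(0)}\coloneqq K$
\For{$n=0,1,\dots$}
\State $p^{(n)}\coloneqq P_1(\rho^{(n)})$
\State $\hat\rho^{(n)}\coloneqq(\rho^{(n)})^{1-\beta}(p^{(n)})^\beta$
\State $q^{(n)}\coloneqq P_2(\hat\rho^{(n)})$
\State $\rho^{(n+1)}\coloneqq(p^{(n)})^{1-s_n}(q^{(n)})^{s_n}$
\EndFor
\end{algorithmic}
\caption{Interpolation between GIS and the Sinkhorn algorithm}\label{alg:family}
\end{algorithm}

We usually drop the index $n$ and mark quantities at step $n+1$ by a superscript $+$.
Set
\[
w\coloneqq s(1-\beta),\qquad a\coloneqq1-w=1-s+s\beta .
\]
We move through the parameters along two consecutive paths.
\begin{enumerate}[(I)]
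\item The parameter is $a\in[1/2,1]$, with $s_n=1/(4a)$ for all $n$ and $\beta=(2a-1)^2$.
This is consistent with $w=1-a$.
\item The parameter is $\alpha\in[0,1/4]$, with $\beta=1$, $s_n=1/4+3\alpha$ for $n\in4\N_0$, and $s_n=1/4-\alpha$ otherwise.
Here $w=0$ and $a=1$.
\end{enumerate}
Path (I) starts at GIS and ends where path (II) starts.
At the end of path (II), the $s_n$ repeat the pattern $1,0,0,0$, so that
\begin{equation}\label{eq:endpoint}
p^{(4k)}=P_1(\pi^{(k)}),\qquad q^{(4k)}=\rho^{(4k+1)}=\pi^{(k+1)}.
\end{equation}
On both paths, $a\ge1/2$ and $w$ do not depend on $n$.

Define
\[
u\coloneqq\log\frac p\rho,\qquad v\coloneqq\log\frac{\hat\rho}q,\qquad h\coloneqq\log\frac pq=(1-\beta)u+v .
\]
Then $u$ is a row function and $v$ is a column function.
We have $\rho_{ij}=K_{ij}e^{f_i-g_j}$ with
\begin{equation}\label{eq:dual}
f^{(0)}=0,\quad g^{(0)}=0,\qquad f^+=f+au,\quad g^+=g+sv .
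\end{equation}
We will often use that
\begin{equation}\label{eq:dichotomy}
1-s\ge\tfrac12\ \text{ on path (I)},\qquad h\text{ is a column function on path (II).}
\end{equation}
The row averages with respect to $p$ and the column averages with respect to $q$ are
\[
(E_1\xi)_i\coloneqq\frac1{\mu_i}\sum_jp_{ij}\xi_{ij},\qquad
(E_2\xi)_j\coloneqq\frac1{\nu_j}\sum_iq_{ij}\xi_{ij}.
\]
The corresponding mean variances are $V_1(\xi)\coloneqq\sum p(\xi-E_1\xi)^2$ and $V_2(\xi)\coloneqq\sum q(\xi-E_2\xi)^2$.
Since $w+(1-s)+s\beta=1$,
\[
T\coloneqq wE_1+(1-s)E_2+s\beta E_2E_1
\]
is a Markov operator on $\R^\Omega$.

\begin{lemma}\label{lem:basic}
Every step of Algorithm~\ref{alg:family} satisfies
\begin{equation}\label{eq:interlace}
\err(\rho^+)\le\Vert p-q\Vert_1\le\err(\rho).
\end{equation}
On both paths, $|u|,|v|,|h|\le R$ and $e^{h^+}\le Te^h$.
\end{lemma}
\begin{proof}
Each entry of $\rho^+$ lies between those of $p$ and $q$, so $\err(\rho^+)\le\Vert\rho^+-p\Vert_1+\Vert\rho^+-q\Vert_1=\Vert p-q\Vert_1$.
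Likewise, $\hat\rho$ lies between $\rho$ and $p$, so
\[
\Vert p-q\Vert_1\le\Vert p-\hat\rho\Vert_1+\Vert\hat\rho^\tr\one-\nu\Vert_1
\le\Vert p-\hat\rho\Vert_1+\Vert\hat\rho-\rho\Vert_1+\Vert\rho^\tr\one-\nu\Vert_1=\err(\rho).
\]
From $\rho^+=pe^{-sh}=qe^{(1-s)h}$, we obtain
\begin{equation}\label{eq:uv}
u^+=-\log E_1e^{-sh},\qquad v^+=\log E_2e^{z},\quad z\coloneqq(1-s)h+\beta u^+ .
\end{equation}
Let $R_1,R_2$ be the two terms in \eqref{eq:R}.
Then $|u^{(0)}|\le R_1$ and $|v^{(0)}|\le\beta R_1+R_2$, so $|h^{(0)}|\le R$.
If $|h|\le R$, then \eqref{eq:uv} gives $|u^+|\le sR$, $|v^+|\le aR$ and $|h^+|\le(w+a)R=R$.

By Jensen's inequality, $u^+\le sE_1h$.
Hence $z\le az'$, where $z'\coloneqq((1-s)h+s\beta E_1h)/a$ is a convex combination of $h$ and $E_1h$.
Since $a\le1$, it follows that $h^+\le wE_1h+a\log E_2e^{z'}$.
By convexity, $e^{h^+}\le we^{E_1h}+aE_2e^{z'}\le Te^h$.
\end{proof}

In particular, the marginal error is nonincreasing for both algorithms in \eqref{eq:algs}.

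\subsection{Decrease of a Smoothed Error}

For $\tau\in(0,1]$, define
\[
\Phi\coloneqq\frac2\tau\int_0^\tau\sum(p-e^tq)_+\,\mathrm dt,\qquad H\coloneqq\min\{h_+,\tau\}.
\]
The integrand equals $\sum p(1-e^{t-h})_+$.
It is nonincreasing and $1$-Lipschitz in $t$, with value $\Vert p-q\Vert_1/2$ at $t=0$.
Therefore
\begin{equation}\label{eq:smoothed}
\Vert p-q\Vert_1-\tau\le\Phi\le\Vert p-q\Vert_1 .
\end{equation}

\begin{lemma}\label{lem:decrease}
On both paths, $\Phi^+\le\Phi$ and
\[
sV_1(H)+(1-s)V_2(H)\le C\tau(\Phi-\Phi^+).
\]
\end{lemma}
\begin{proof}
Fix $t\in[0,\tau]$, and let $\rho_t\coloneqq p^{1-s}(e^tq)^s$ and $\hat\rho_t\coloneqq\rho_t^{1-\beta}(p^+)^\beta$.
These are scalar multiples of $\rho^+$ and $\hat\rho^+$.
Thus $p^+$ is a row scaling of $\rho_t$ with the row sums of $p$, and $e^tq^+$ is a column scaling of $\hat\rho_t$ with the column sums of $e^tq$.
Since $\hat\rho_t$ lies between $\rho_t$ and $p^+$, we get
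\begin{align*}
\sum(p^+-e^tq^+)_+
&\le\sum(p^+-\hat\rho_t)_++\sum_j\Big(\sum_i(\hat\rho_t-e^tq)_{ij}\Big)_+\\
&\le\sum(p^+-\rho_t)_++\sum_j\Big(\sum_i(\rho_t-e^tq)_{ij}\Big)_+\\
&=\sum_i\mu_i\big(E_1[1-e^{-s(h-t)}]\big)_++e^t\sum_j\nu_j\big(E_2[e^{(1-s)(h-t)}-1]\big)_+ .
\end{align*}
Moving the positive parts inside the averages turns the last line into $\sum(p-e^tq)_+$.
We have $\E\xi_+-(\E\xi)_+=\min\{\E\xi_+,\E\xi_-\}$, as well as $|h-t|\le R+1$ and $(h-t)_\pm\ge(H-t)_\pm$.
So the integrand of $\Phi$ decreases by at least
\[
\frac1C\Big(s\sum_i\mu_i\min_\pm E_1(H-t)_\pm+(1-s)\sum_j\nu_j\min_\pm E_2(H-t)_\pm\Big).
\]
For a random variable $H$ with values in $[0,\tau]$, splitting the integral at $\E H$ gives
\[
\int_0^\tau\min_\pm\E(H-t)_\pm\,\mathrm dt=\tfrac12\Var H .
\]
This proves the claim.
\end{proof}

\subsection{Differentiation Along the Paths}

All iterates are smooth functions of the path parameter, and a dot denotes the derivative with respect to it.
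We show that a suitable combination of $\dot f$ and $\dot g$ is propagated by the same operator $T$ as in Lemma~\ref{lem:basic}.

Differentiating the two normalizations gives
\begin{equation}\label{eq:dots}
\frac{\dot p}p=E_1\dot g-\dot g,\qquad
\frac{\dot q}q=y-E_2y,\qquad
y\coloneqq(1-\beta)\dot f+\beta E_1\dot g+\dot\beta u ,
\end{equation}
where $y$ is the derivative of $f+\beta u$.
Hence $\dot u=E_1\dot g-\dot f$ and $\dot v=E_2y-\dot g$.
Set
\[
Y\coloneqq w\dot f+a\dot g+\dot au .
\]
On both paths, $as\dot\beta=(a-w)\dot a$.
Expanding the right hand side therefore verifies
\begin{equation}\label{eq:y}
as\,y=(1-s)Y+s\beta E_1Y-a(1-s)\dot g-w\dot au .
\end{equation}
By \eqref{eq:dual}, we have $\dot f^+=\dot f+a\dot u+\dot au$ and $\dot g^+=(1-s)\dot g+sE_2y+\dot sv$, that is,
\begin{equation}\label{eq:fg}
\dot f^+=E_1Y,\qquad
a\dot g^+=(1-s)E_2Y+s\beta E_2E_1Y-w\dot aE_2u+a\dot sv .
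\end{equation}
Consequently,
\[
Y^+=TY+\dot a(u^+-wE_2u)+a\dot sv .
\]
On path (I), we have $\dot a=1$ and $a\dot s=-s$, and we put $Z\coloneqq Y$.
On path (II), we have $\dot a=0$, $a=1$ and $v=h$, and we put $Z\coloneqq Y-\sigma_nh$ with $\sigma_n\coloneqq\sum_{n'<n}\dot s_{n'}\in\{0,1,2,3\}$.
In both cases, $Z=Y$ for $n\in4\N_0$, $|Z^{(0)}|\le R$, and
\begin{equation}\label{eq:Z}
Z^+=TZ+F,\qquad
F=\begin{cases}
u^+-sE_2h&\text{on path (I)},\\
\dot s(h-Th)-\sigma_{n+1}(h^+-Th)&\text{on path (II)}.
\end{cases}
\end{equation}
Note that $F=0$ if $h$ is constant.
This is the sense in which all algorithms on the paths have equal speed, and it is where the number four enters.

To describe $F$ for general $h$, let
\begin{gather*}
A\coloneqq h-E_1h,\qquad B\coloneqq h-E_2h,\qquad D\coloneqq E_1h-E_2E_1h,\\
Q(\xi_1,\xi_2,\xi_3)\coloneqq wE_1\xi_1^2+(1-s)E_2\xi_2^2+s\beta E_2(E_1\xi_1^2+\xi_3^2),\qquad
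\Gamma\coloneqq Q(A,B,D).
\end{gather*}
By \eqref{eq:dichotomy}, we always have $E_2B^2\le2\Gamma$.
We call a function \emph{admissible} if it has the form
\begin{equation}\label{eq:admissible}
w\xi_1+(1-s)\xi_2+s\beta(E_2\xi_1+\xi_3)+O(\Gamma),
\end{equation}
where $\xi_1,\xi_2,\xi_3=O(1)$, $E_1\xi_1=E_2\xi_2=E_2\xi_3=0$ and $Q(\xi_1,\xi_2,\xi_3)=O(\Gamma)$.
Sums and bounded scalar multiples of admissible functions are admissible.

\begin{lemma}\label{lem:admissible}
On both paths, $F$ and $G\coloneqq\log(p^+/p)$ are admissible, and
\begin{equation}\label{eq:dissipation}
e^{2h^+}\le Te^{2h}-e^{-2R}\,\Gamma .
\end{equation}
\end{lemma}
\begin{proof}
Let $\chi\coloneqq sE_1h-u^+=\log E_1e^{-sA}$.
By \eqref{eq:mgf}, $0\le\chi\le Cs^2E_1A^2$, and so
\begin{equation}\label{eq:chi}
(1-\beta)\chi+\beta E_2\chi=O(\Gamma).
\end{equation}
From \eqref{eq:uv}, we obtain
\begin{gather*}
h^+-Th=-(1-\beta)\chi-\beta E_2\chi+\log E_2e^{z-E_2z},\\
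z-E_2z=(1-s)B+s\beta D-\beta(\chi-E_2\chi).
\end{gather*}
Hence $h^+-Th=O(\Gamma)$ by \eqref{eq:mgf}, \eqref{eq:chi} and $\chi=O(1)$.

The function $B$ is admissible: on path (I), take $\xi_2=B/(1-s)$ and $\xi_1=\xi_3=0$, and on path (II), $B=0$.
Then $h-Th=wA+s\beta E_2A+aB$ is admissible, too.

Next, $G=u^+-sh=-sA-\chi$.
This vanishes for $s=0$.
For $s>0$, take
\[
\xi_1=-A,\qquad\xi_2=0,\qquad\xi_3=\frac{G-E_2G}s=D-B-\frac{\chi-E_2\chi}s .
\]
These functions are bounded and centered as required.
Since $\chi^2/s^2\le CE_1A^2$, they satisfy $Q(\xi_1,\xi_2,\xi_3)=O(\Gamma)$.
Furthermore,
\[
w\xi_1+s\beta(E_2\xi_1+\xi_3)=G+(1-\beta)\chi+\beta E_2\chi,
\]
so $G$ is admissible by \eqref{eq:chi}.
On path (I), $F=G+sB$.
Thus $F$ is admissible on both paths.

It remains to show \eqref{eq:dissipation}.
The variance of a mixture is at least the mixture of the variances, which gives $Th^2-(Th)^2\ge\Gamma$.
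Since $h\ge-R$, it follows from \eqref{eq:lip} that $Te^{2h}-(Te^h)^2\ge e^{-2R}\Gamma$.
Finally, $e^{2h^+}\le(Te^h)^2$ by Lemma~\ref{lem:basic}.
\end{proof}

\subsection{A Uniform Bound on the Derivative}

The next proposition is the central estimate.
It uses no mixing property of $T$, which is why it is uniform in $K$.

\begin{proposition}\label{prop:stability}
On both paths,
\begin{equation}\label{eq:expbound}
\sup_{n\ge0}\sum p^{(n)}e^{|Z^{(n)}|}\le C
\end{equation}
and, with all terms taken at step $n$,
\begin{equation}\label{eq:energy}
\sum_{n=0}^\infty\Big(s\big(V_1(Z)+V_1(h)\big)+(1-s)\big(V_2(Z)+V_2(h)\big)\Big)\le C .
\end{equation}
\end{proposition}
\begin{proof}
Fix $t\in\{-1,0,1\}$ and set $\zeta\coloneqq tZ+\Lambda e^{2h}$, with $\Lambda\ge1$ to be chosen.
By \eqref{eq:Z} and \eqref{eq:dissipation},
\begin{equation}\label{eq:zeta}
\zeta^++G\le T\zeta+(tF+G)-\Lambda e^{-2R}\Gamma .
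\end{equation}
Write $tF+G$ in the form \eqref{eq:admissible}.
Let $L=O(1)$ bound $|\xi_1|$, $|\xi_2+B|$ and $|\xi_3+B|$, and define
\begin{align*}
X_1&\coloneqq E_1\zeta+\xi_1-e^LE_1\xi_1^2,\\
X_2&\coloneqq E_2\zeta+\xi_2-e^LE_2(\xi_2+B)^2,\\
X_3&\coloneqq E_2X_1+\xi_3-e^LE_2(\xi_3+B)^2 .
\end{align*}
Since $Q(\xi_1,\xi_2+B,\xi_3+B)=O(\Gamma)$, we have
\[
wX_1+(1-s)X_2+s\beta X_3=T\zeta+(tF+G)+O(\Gamma),
\]
where the constant does not depend on $\Lambda$.
So for a sufficiently large $\Lambda=O(1)$, the left hand side is at least $\zeta^++G$ by \eqref{eq:zeta}.
Using $p^+=pe^G$ and convexity, we obtain
\begin{equation}\label{eq:three}
\sum p^+e^{\zeta^+}\le w\sum pe^{X_1}+(1-s)\sum pe^{X_2}+s\beta\sum pe^{X_3}.
\end{equation}

Applying \eqref{eq:mgf} and \eqref{eq:gap} in each row yields
\[
\sum pe^{X_1}\le\sum pe^{E_1\zeta}\le\sum pe^\zeta-V_1(e^{\zeta/2}).
\]
For the second term, note that $p=qe^h$ and $X_2+h=E_2(\zeta+h)+(\xi_2+B)-e^LE_2(\xi_2+B)^2$.
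The same two inequalities in each column yield
\[
\sum pe^{X_2}\le\sum qe^{E_2(\zeta+h)}\le\sum pe^\zeta-V_2(e^{(\zeta+h)/2}).
\]
Repeating this with $X_1,\xi_3$ in place of $\zeta,\xi_2$ gives $\sum pe^{X_3}\le\sum pe^{X_1}$.
Since $w+s\beta=s$, inequality \eqref{eq:three} becomes
\begin{equation}\label{eq:lyapunov}
\sum p^+e^{\zeta^+}\le\sum pe^\zeta-sV_1(e^{\zeta/2})-(1-s)V_2(e^{(\zeta+h)/2}).
\end{equation}
At $n=0$, we have $\zeta=O(1)$.
Taking $t=\pm1$ proves \eqref{eq:expbound}.

Moreover, the two variance terms in \eqref{eq:lyapunov} have sum at most $C$ over all $n$.
Let $\varphi$ be either $e^{\zeta/2}$ or $e^{(\zeta+h)/2}$.
For $t=0$, $h$ is a $C$-Lipschitz function of $\varphi$.
By \eqref{eq:lip}, this proves \eqref{eq:energy} for $h$.
For $t=\pm1$, the function $(tZ)_+$ equals
\[
(2\log\varphi-\Lambda e^{2h})_+\qquad\text{or}\qquad(2\log\varphi-h-\Lambda e^{2h})_+ ,
\]
respectively.
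Both expressions vanish for $\varphi\le e^{-R/2}$, so they are $C$-Lipschitz in $(\varphi,h)\in(0,\infty)\times[-R,R]$.
Now \eqref{eq:lip} and $Z=Z_+-Z_-$ prove \eqref{eq:energy} for $Z$.
\end{proof}

\subsection{The Factor Four}

We can now compare the two ends of the paths.

\begin{theorem}\label{thm:main}
Let $\mu,\nu$ be positive probability vectors and let $K\ge0$ have no zero row or column.
There is a constant $C$, depending only on an upper bound for $R$ in \eqref{eq:R}, such that the iterates \eqref{eq:algs} have the following properties.
\begin{enumerate}[(i)]
\item For all $k\ge0$ and $m\ge1$,
\[
\err(\tilde\pi^{(4k+4m)})\le\err(\pi^{(k)})+\frac Cm,\qquad
\err(\pi^{(k+m)})\le\err(\tilde\pi^{(4k)})+\frac Cm .
\]
In particular, \eqref{eq:counts} holds for all $\delta>0$ and $\tau\in(0,1]$.
\item For all $k\ge0$, we have $\tilde\pi^{(4k)}=\diag(e^\phi)\,\pi^{(k)}\diag(e^\psi)$, where the differences $\phi,\psi$ of the accumulated logarithmic row and column scalings satisfy
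\[
\sum_i\mu_ie^{|\phi_i|}+\sum_j\nu_je^{|\psi_j|}\le C .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with (ii).
By \eqref{eq:fg} and $Y=Z+O(1)$, we have $\dot f^+=E_1Z+O(1)$, and $\dot g^+$ is a convex combination of $E_2Z$ and $E_2E_1Z$ up to $O(1)$.
Jensen's inequality, $q\le e^Rp$ and \eqref{eq:expbound} give
\[
\sum_i\mu_ie^{|\dot f_i|}+\sum_j\nu_je^{|\dot g_j|}\le C\qquad\text{for all }n .
\]
The two parameter intervals have total length $3/4\le1$.
Integrating over them and using Jensen's inequality again, we get the same bound for the changes of $f^{(4k)}$ and $g^{(4k)}$ between the two ends.
By \eqref{eq:endpoint} and \eqref{eq:dual}, the values at the end of path (II) differ from the dual variables of $\pi^{(k)}$ by at most $3R$.
This proves (ii).

For (i), fix $\tau\in(0,1]$ and consider a step $n\in4\N_0$, so that $s\ge1/4$ and $Z=Y$.
The function $\Phi$ is continuously differentiable in $(p,q)$, and \eqref{eq:dots} gives
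\[
\dot\Phi=\frac2\tau\Big(\sum p(E_1\dot g-\dot g)H-\sum q(y-E_2y)(e^H-1)\Big).
\]
On path (II), the second sum vanishes by \eqref{eq:dichotomy}.
Set $\mathcal E_n\coloneqq V_1(\dot g)+V_2(y)$ on path (I) and $\mathcal E_n\coloneqq V_1(\dot g)$ on path (II), and let $\mathcal H_n\coloneqq V_1(H)+V_2(H)$.
By the Cauchy--Schwarz inequality and \eqref{eq:lip},
\begin{equation}\label{eq:Phidot}
|\dot\Phi^{(n)}|\le\frac C\tau\sqrt{\mathcal E_n\mathcal H_n}.
\end{equation}

Since $Z-a\dot g$ is a row function, $V_1(\dot g)\le4V_1(Z)$.
On path (I), \eqref{eq:y} and $wu=s(h-v)$ show that $y/4$ differs from $(1-s)Z+s\beta E_1Z-sh$ by a column function.
Also, $V_2(E_1Z)\le2V_2(Z)+2e^RV_1(Z)$.
Thus \eqref{eq:energy} implies on both paths that
\begin{equation}\label{eq:Esum}
\sum_{n\in4\N_0}\mathcal E_n\le C .
\end{equation}

Let $\delta\ge0$, and let $\eta\colon\R\to[0,1]$ be a $C^1$ function with $\eta=0$ on $(-\infty,\delta]$, $\eta=1$ on $[\delta+\tau,\infty)$ and $0\le\eta'\le2/\tau$.
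We consider the smoothed iteration count
\[
\Theta\coloneqq\sum_{j=0}^{k+m-1}\eta(\Phi^{(4j)}).
\]
Only the indices in $I\coloneqq\{j<k+m:\delta<\Phi^{(4j)}<\delta+\tau\}$ contribute to $\dot\Theta$, and they are consecutive because $\Phi$ is nonincreasing.
Lemma~\ref{lem:decrease} and \eqref{eq:dichotomy} give $\mathcal H_{4j}\le C\tau(\Phi^{(4j)}-\Phi^{(4j+4)})$.
We use this for all but the last index of $I$, and $\mathcal H_{4j}\le2\tau^2$ for the last one.
It follows that $\sum_{j\in I}\mathcal H_{4j}\le C\tau^2$.
Together with \eqref{eq:Phidot}, \eqref{eq:Esum} and the Cauchy--Schwarz inequality, we obtain
\[
|\dot\Theta|\le\frac2\tau\sum_{j\in I}|\dot\Phi^{(4j)}|\le\frac{C_0}\tau
\]
with $C_0$ depending only on the bound for $R$.
So the values of $\Theta$ at the two ends differ by at most $C_0/\tau$.

Write $d_j$ and $d'_j$ for $\Vert p^{(4j)}-q^{(4j)}\Vert_1$ at the two ends, in either order.
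We claim that
\begin{equation}\label{eq:dcompare}
d'_{k+m-1}\le d_k+4C_0/m .
\end{equation}
Take $\delta=d_k$ and $\tau=2C_0/m$.
If $\tau>1$, the claim holds because $d'_{k+m-1}\le2$.
Otherwise, \eqref{eq:smoothed} and monotonicity give $\Theta\le k$ at the first end, and hence $\Theta\le k+m/2$ at the second.
There, not all terms of $\Theta$ equal one, so $\Phi^{(4(k+m-1))}<\delta+\tau$.
Now \eqref{eq:dcompare} follows from \eqref{eq:smoothed}.

By \eqref{eq:interlace} and \eqref{eq:endpoint}, $\Vert p^{(4j)}-q^{(4j)}\Vert_1$ lies between $\err(\tilde\pi^{(4j+4)})$ and $\err(\tilde\pi^{(4j)})$ at the start of path (I), and between $\err(\pi^{(j+1)})$ and $\err(\pi^{(j)})$ at the end of path (II).
Thus \eqref{eq:dcompare} gives both inequalities in (i).
For \eqref{eq:counts}, choose $m=\lceil C/\tau\rceil$ and $k=\NS(\delta)$ or $k=\lceil\NG(\delta)/4\rceil$.
\end{proof}

Part (ii) also settles the comparison for the quantity in the improvement inequalities of \cite{By98,LS23}.
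All iterates with index at least one have mass at most one.
Hence, for every $\pi\in\Pi(\mu,\nu)$ supported in $\Omega$ and all $k$,
\[
\big|\KL(\pi,\tilde\pi^{(4k)})-\KL(\pi,\pi^{(k)})\big|\le\sum_i\mu_i|\phi_i|+\sum_j\nu_j|\psi_j|+1\le C .
\]

\subsection{Sharpness}

Matrices of size $2\times2$ already show that the term $C/\tau$ in \eqref{eq:counts} has the right order and that $C$ must depend on $R$.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}[(i)]
\item There is $c>0$ such that for every sufficiently small $\delta>0$, there are two problems with $R\le6$ satisfying, respectively,
\[
\NS(\delta)=1,\quad\NG(2\delta)\ge c/\delta\qquad\text{and}\qquad\NG(\delta)\le2,\quad\NS(2\delta)\ge c/\delta .
\]
\item There are problems with fixed marginals for which $\err(\pi^{(1)})=0$, while $\NG(1/2)$ is arbitrarily large.
\end{enumerate}
\end{proposition}
\begin{proof}
For (i), let $\mu=\nu=(1/2,1/2)$ and let $\eta>0$ be small.
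Every matrix satisfies $\err(\pi)\ge2|\pi_{12}-\pi_{21}|$.
If an iterate of either algorithm has error $O(\eta)$, then so do all later ones, and each further iteration multiplies every entry by $e^{O(\eta)}$.
Suppose that, in addition, its off-diagonal entries are $c_1\eta+O(\eta^2)$ and $c_2\eta+O(\eta^2)$ with positive constants $c_1\ne c_2$.
Then the error stays above $c_3\eta$ for $c_3/\eta$ iterations, for some $c_3>0$.
We apply this to
\[
K=\begin{bmatrix}4&4\eta\\\eta&1\end{bmatrix}\qquad\text{and}\qquad K=\begin{bmatrix}4&\eta\\\eta&1\end{bmatrix}.
\]
In both cases, $\pi^{(1)}$ and $\tilde\pi^{(1)}$ have error $O(\eta)$.
For the first kernel, $P_1(K)\in\Pi(\mu,\nu)$, while $\tilde\pi^{(1)}$ has $(c_1,c_2)=(1,1/4)$.
For the second, $\pi^{(1)}$ has $(c_1,c_2)=(1/8,1/2)$, while $\tilde\pi^{(1)}$ is symmetric with row sums $d_i=1/2+O(\eta)$.
The row and column sums of $\tilde\pi^{(2)}$ are therefore
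\[
\frac12+\frac{\tilde\pi^{(1)}_{12}}2\Big(\frac1{\sqrt{d_1d_2}}-\frac1{d_i}\Big)=\frac12+O(\eta^2).
\]
The choice $\eta=3\delta/c_3$ proves (i).

For (ii), let $\mu=(1/3,2/3)$, $\nu=(2/3,1/3)$ and $K=\big[\begin{smallmatrix}1&0\\\eta&\eta\end{smallmatrix}\big]$.
Then $P_1(K)\in\Pi(\mu,\nu)$.
As $\eta\to0$, we have $\tilde\pi^{(1)}\to\diag(\sqrt2/3,1/3)$.
By continuity, every fixed later GIS iterate also tends to a diagonal matrix.
Such matrices have error at least $\Vert\mu-\nu\Vert_1=2/3$, so $\NG(1/2)\to\infty$.
\end{proof}

\section{Other Exponents}\label{sec:exponents}

For $\theta\in(0,1)$, consider the iteration
\begin{equation}\label{eq:theta}
\pi_\theta^{(0)}\coloneqq K,\qquad
\pi_\theta^{(l+1)}\coloneqq\diag\Big(\frac\mu{\pi_\theta^{(l)}\one}\Big)^\theta\,\pi_\theta^{(l)}\,\diag\Big(\frac\nu{(\pi_\theta^{(l)})^\tr\one}\Big)^\theta ,
\end{equation}
and let $N_\theta(\delta)\coloneqq\inf\{l\ge1:\err(\pi_\theta^{(l)})\le\delta\}$.
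Thus $N_{1/2}=\NG$.
We compare different exponents by a simpler argument, at the price of a larger remainder.
In this section, constants may also depend on the exponents.

\begin{theorem}\label{thm:theta}
Let $\theta,\theta'\in(0,1)$.
There is a constant $C$, depending only on $\theta$, $\theta'$ and an upper bound for $R$, such that for all $\delta>0$ and $\tau\in(0,1]$,
\[
\theta N_\theta(\delta+\tau)\le\theta'N_{\theta'}(\delta)+C\big(\tau^{-3}\sqrt{N_{\theta'}(\delta)}+\tau^{-6}\big).
\]
\end{theorem}
\begin{proof}
\emph{Step 1: dual variables.}
For $x=(f,g)$, let $\pi(x)_{ij}\coloneqq K_{ij}e^{f_i-g_j}$ and
\[
J(x)\coloneqq\big(\log\mu-\log(Ke^{-g}),\ \log(K^\tr e^f)-\log\nu\big),
\]
with matrix-vector products inside the logarithms.
The map $J$ is nonexpansive in $\Vert\cdot\Vert_\infty$.
We have $J(x)-x=(r,r')$ with $r=\log(\mu/\pi(x)\one)$ and $r'=\log(\pi(x)^\tr\one/\nu)$.
Iteration \eqref{eq:theta} reads $x^{(0)}=0$ and $x^{(l+1)}=(1-\theta)x^{(l)}+\theta J(x^{(l)})$.
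By nonexpansiveness, $|r^{(l)}|,|r'^{(l)}|\le R$ for all $l$.

Let $S_l$ be binomially distributed with parameters $l,\theta$.
As in \cite{Ch68,MO70}, for all $l,n\ge0$,
\begin{equation}\label{eq:chernoff}
\Vert x^{(l)}-J^n(0)\Vert_\infty\le R\,\E|S_l-n|\le R(\sqrt l+|\theta l-n|).
\end{equation}
Indeed, the first inequality is clear if $l=0$ or $n=0$, and it follows in general by induction from
\[
\Vert x^{(l+1)}-J^n(0)\Vert_\infty\le(1-\theta)\Vert x^{(l)}-J^n(0)\Vert_\infty+\theta\Vert x^{(l)}-J^{n-1}(0)\Vert_\infty .
\]

\emph{Step 2: the row and column residuals match.}
Let $z_{ij}\coloneqq r'_j-r_i$ and $\mathcal D_l\coloneqq\sum\pi_\theta^{(l)}(z^{(l)})^2$.
We claim that $\sum_l\mathcal D_l\le C$.
With $\lambda\coloneqq2/(1-\theta)$, consider the bounded quantity
\[
\mathcal L\coloneqq\frac1{\lambda-1}\sum_i\mu_ie^{(\lambda-1)r_i}+\frac1{\lambda+1}\sum_j\nu_je^{(\lambda+1)r'_j}.
\]
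One step multiplies $e^{-r_i}$ and $e^{r'_j}$ by the $\pi_\theta$-weighted averages of $e^{-\theta z}$ over row $i$ and column $j$, respectively.
Jensen's inequality for the powers $1-\lambda$ and $1+\lambda$ gives
\begin{align*}
\mathcal L^+-\mathcal L
&\le\sum\pi_\theta e^{\lambda r}\Big(\frac{e^{(\lambda-1)\theta z}-1}{\lambda-1}+e^{\lambda z}\frac{e^{-(\lambda+1)\theta z}-1}{\lambda+1}\Big)\\
&=\sum\pi_\theta e^{\lambda r}\int_0^{\theta z}\big(e^{(\lambda-1)(\theta z-t)}-e^{\lambda z-(\lambda+1)t}\big)\,\mathrm dt .
\end{align*}
The second exponent minus the first is $(2+\theta)z-2t$.
On the range of integration, it has the sign of $z$ and modulus at least $|z|$.
Hence $\mathcal L^{(l+1)}-\mathcal L^{(l)}\le-\mathcal D_l/C$, which proves the claim.

Define the convex function $\mathcal F(\xi)\coloneqq2\sum_i\mu_i(e^{-\xi_i}-1)_+$.
Since the row and column sums have the same total,
\[
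\err(\pi_\theta)=2\sum\pi_\theta\big((1-e^r)_++(e^{-r'}-1)_+\big).
\]
Replacing $r'$ by $r$ turns the right hand side into $\mathcal F(2r)$.
Therefore
\begin{equation}\label{eq:errF}
\err(\pi_\theta^{(l)})\le\mathcal F(2r^{(l)})+C\sqrt{\mathcal D_l}.
\end{equation}

\emph{Step 3: the residuals vary slowly.}
Let $d^{(l)}$ be the vector of row and column sums of $\pi_\theta^{(l)}$, and let $b\coloneqq(\mu,\nu)$ and $\ell^{(l)}\coloneqq\log(b/d^{(l)})$.
We bound the change of the total mass over $m$ steps from below by using $e^t\ge1+t$ once, and from above by using $e^t\le1+t+Ct^2$ in every step.
With all sums over $l\le l'<l+m$, this gives
\[
\theta\sum_{l'}\langle d^{(l)},\ell^{(l')}\rangle\le\theta\sum_{l'}\langle d^{(l')},\ell^{(l')}\rangle+C\sum_{l'}\mathcal D_{l'} .
\]
We combine it with the identity
\[
\KL(d^{(l)},d^{(l')})=\KL(d^{(l)},b)-\KL(d^{(l')},b)+\langle d^{(l)}-d^{(l')},\ell^{(l')}\rangle
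\]
and sum over $l'$ and over $W\ge m$ consecutive values of $l$.
The bounded terms $\KL(\cdot,b)$ telescope, so the total is at most $Cm^2$ by Step~2.
Also, $\sum_i\mu_i(r_i^{(l)}-r_i^{(l')})^2\le C\,\KL(d^{(l)},d^{(l')})$.
Thus any $W$ consecutive indices contain an $l$ for which
\begin{equation}\label{eq:slow}
\sum_i\mu_i|r_i^{(l)}-\bar r_i|+\sqrt{\mathcal D_l}\le C\sqrt{m/W},\qquad
\bar r\coloneqq\frac1m\sum_{l'}r^{(l')}=\frac{f^{(l+m)}-f^{(l)}}{\theta m}.
\end{equation}

\emph{Step 4: comparison.}
We may assume $N\coloneqq N_{\theta'}(\delta)<\infty$.
Let $x'$ be the $N$-th dual iterate for the exponent $\theta'$, and let $F_k$ be the row part of $J^{2k+1}(x')$.
The Sinkhorn algorithm started from $\pi(x')$ has error $\mathcal F(F_{k+1}-F_k)$ after $k+1$ sweeps, and this is at most $\delta$ by \eqref{eq:interlace}.
By convexity,
\begin{equation}\label{eq:Favg}
\mathcal F\Big(\frac{F_{k'}-F_k}{k'-k}\Big)\le\delta\qquad\text{for all }k'>k\ge0,
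\end{equation}
and the argument of $\mathcal F$ is bounded by $2R$.

Let $W\coloneqq\lceil\tau^{-3}\sqrt N+\tau^{-6}\rceil$ and $m\coloneqq\lceil\tau^2W\rceil$.
Choose $l$ as in \eqref{eq:slow} among the first $W$ integers that are at least $\theta'N/\theta$.
Set $k\coloneqq\lfloor(\theta l-\theta'N)/2\rfloor$ and $k'\coloneqq k+\lceil\theta m/2\rceil$.
By \eqref{eq:chernoff} for both exponents and the nonexpansiveness of $J$, the differences $f^{(l)}-F_k$ and $f^{(l+m)}-F_{k'}$ are $O(\sqrt{N+W})$.
Hence
\[
2\bar r=\frac{F_{k'}-F_k}{k'-k}+O\Big(\frac{\sqrt{N+W}}m\Big).
\]
Both $\sqrt{N+W}/m$ and $\sqrt{m/W}$ are at most $2\tau$.
So \eqref{eq:errF}, \eqref{eq:slow} and \eqref{eq:Favg} yield $\err(\pi_\theta^{(l)})\le\delta+C\tau$, where $\theta l\le\theta'N+W$.
Dividing $\tau$ by $\max\{C,1\}$ completes the proof.
\end{proof}

The roles of $\theta$ and $\theta'$ can be exchanged.
Up to the stated remainders, the exponent $0.99$ therefore needs $50/99$ of the iterations of GIS, which accounts for the second observation in \cite{LS23}.

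\section{Applications in Optimal Transport}\label{sec:applications}

We now take $K=\exp(-c/\eps)$ and check that the constants are uniform in the regimes of interest.

\subsection{Uniformity in the Regularization and the Grid}

\begin{corollary}
Let $x_1,\dots,x_M$ form a uniform product grid in $[0,1]^d$ and let $c_{ij}=\Vert x_i-x_j\Vert_2^2$.
Assume that $\kappa^{-1}\le M\mu_i,M\nu_j\le\kappa$ for all $i,j$.
Then \eqref{eq:counts} holds for all $\eps>0$, all grid sizes, all $\delta>0$ and all $\tau\in(0,1]$, with $C$ depending only on $\kappa$ and $d$.
\end{corollary}
\begin{proof}
For $d=1$, every row sum of the symmetric matrix $K$ lies between the first row sum and twice that value.
For general $d$, the kernel is a tensor product, so its row sums differ by a factor of at most $2^d$.
After normalizing $K$ to mass one, which leaves both counts unchanged, we have $R\le2\log(2^d\kappa)$.
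\end{proof}

For arbitrary costs, one common preliminary sweep bounds $R$.
Indeed, $\pi^{(1)}$ has column sums $\nu$, and its $i$-th row sum lies between $\mu_i\min_j\nu_j$ and one.
If both algorithms are started from $\pi^{(1)}$, the constant in Theorem~\ref{thm:main} thus depends only on the smallest entry of $\mu$ and $\nu$.

\subsection{Iteration Counts at the Same Accuracy}

The shift of $\delta$ in \eqref{eq:counts} matters when the error stagnates near $\delta$.
Long stagnation is only possible near the finite set
\[
\mathcal S\coloneqq\Big\{2\sum_{i\in I}\mu_i-2\sum_{j\in I'}\nu_j:\ I\subset\{1,\dots,M\},\ I'\subset\{1,\dots,M'\}\Big\}.
\]

\begin{corollary}
Let $c\ge0$ have a zero in every row and every column, and let $\delta\in(0,2)$ satisfy $\gamma\coloneqq\dist(\delta,\mathcal S)>0$.
Then
\[
|\NG(\delta)-4\NS(\delta)|\le C/\gamma^2\qquad\text{for all }\eps>0,
\]
where $C$ depends only on $\mu$ and $\nu$.
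If, moreover, $c$ is square and vanishes exactly on the diagonal, and $\delta<\Vert\mu-\nu\Vert_1$, then $\NG(\delta)/\NS(\delta)\to4$ as $\eps\to0$.
\end{corollary}
\begin{proof}
The row and column sums of $K$ lie in $[1,\max\{M,M'\}]$, so $R$ is bounded in terms of $\mu,\nu$.
Since $K>0$, the Sinkhorn counts are finite \cite{Si67}.
Also, $\gamma\le\min\{\delta,1\}$ because $0,2\in\mathcal S$.

Let $\tau\coloneqq\gamma/8$ and consider step $4k$ at the end of path (II).
There $s=1$ and $h$ is a column function.
For $t\in[0,\tau)$, the number $2\sum(p-q)1_{H>t}$ is within $2\tau$ of $\Vert p-q\Vert_1$, and
\[
2\sum p\,1_{E_1H>t}-2\sum q\,1_{H>t}\in\mathcal S .
\]
Since $\int_0^\tau\sum p\,|1_{H>t}-1_{E_1H>t}|\,\mathrm dt=\sum p|H-E_1H|\le\sqrt{V_1(H)}$, averaging over $t$ gives
\[
\dist(\Vert p-q\Vert_1,\mathcal S)\le2\tau+\frac2\tau\sqrt{V_1(H)} .
\]
If $\Vert p-q\Vert_1$ is within $\gamma/2=4\tau$ of $\delta$, it follows that $V_1(H)\ge\tau^4$.
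By Lemma~\ref{lem:decrease}, $\Phi$ then decreases by at least $\tau^3/C$.
By \eqref{eq:smoothed}, the values of $\Phi$ at all such steps lie in an interval of length $9\tau$, so there are at most $C/\gamma^2$ of them.
With \eqref{eq:interlace}, we get
\[
\NS(\delta-\gamma/2)\le\NS(\delta+\gamma/2)+C/\gamma^2 .
\]
On the other hand, \eqref{eq:counts} gives
\[
4\NS(\delta+\gamma/2)-C/\gamma\le\NG(\delta)\le4\NS(\delta-\gamma/2)+C/\gamma .
\]
Since $\NS$ is nonincreasing, the first claim follows.

Under the additional assumptions, $K$ tends to the identity matrix as $\eps\to0$.
Every fixed Sinkhorn iterate then tends to a diagonal matrix, whose error is at least $\Vert\mu-\nu\Vert_1>\delta$.
Hence $\NS(\delta)\to\infty$, and the quotient tends to four.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For two marginals and bounded initial marginal ratios, we showed that GIS follows the Sinkhorn algorithm at a quarter of its speed, uniformly in the kernel, the dimension and the number of iterations.
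The remainder in the iteration counts has the optimal order.
Under this assumption, upper and lower bounds for the marginal error of either algorithm carry over to the other through \eqref{eq:counts}.

Several questions remain open.
\begin{itemize}
\item What is the true growth of the constant in $R$, and can $R$ be replaced by an averaged quantity such as the initial $\KL$ error of the marginals?
\item Does Theorem~\ref{thm:theta} hold with the remainder $C/\tau$?
We have no matching lower bound for the remainder proved here.
\item Our proof needs the derivative of the iteration to be a Markov operator, which is special to two marginals.
It would be interesting to determine the gain from block structure for more marginals, and for the moment and martingale constraints of \cite{LS23}.
\end{itemize}

\end{document}
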